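\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\pb}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\mathop{\rm osc}\nolimits}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Le Cam Distance between L\'evy Type\\ and Brownian Change-Point Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limiting likelihood ratio of many change-point models is the exponential of a L\'evy process, and it is close to the Brownian one when the jumps are small. We ask how close the two experiments can be in Le Cam's distance. For jumps bounded by one, and time scales matched by Jeffreys' divergence, we prove a lower bound with two explicit terms. One is a square function of truncated third moments. The other is a Lorentz norm, with logarithmic weights, of the absolute third moments of dyadic blocks of jumps. The bound gives the exact order of the distance when the Gaussian component carries a fixed share of the divergence, and is exact up to a logarithm in general. Consequently, a model of this class with small Lyapunov ratio $L$ is never closer to the Brownian one than a constant times $L/\ln\ln(1/L)$. We construct models attaining this order. For them the two deficiencies have different orders, and the two-point subexperiments are much closer than the whole experiments.
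\end{abstract}

\section{Introduction}

When the law of an observed process changes at an unknown moment, the likelihood ratio rescaled around that moment often converges to the exponential of a process with independent increments. The limits studied here are indexed by the probability measures $m$ on $[-1,1]$. Put $\sigma^2=m(\{0\})$ and $\nu(du)=m(du)/\bigl(u(e^u-1)\bigr)$ for $u\ne0$. In the experiment $\cE_m=(\pb_\theta,\ \theta\in\RR)$ one observes, on the whole line,
$$
dY(t)=\sigma\one_{\{t<\theta\}}\,dt+dW(t)
$$
and an independent Poisson random measure of intensity $\exp(u\one_{\{t<\theta\}})\,dt\,\nu(du)$. Here $W$ is a standard Brownian motion.

Fix $\theta_0$ and let $Z(\theta)=d\pb_\theta/d\pb_{\theta_0}$ for $\theta\ge\theta_0$. Under $\pb_{\theta_0}$, the process $\ln Z$ is a L\'evy process with Gaussian coefficient $\sigma^2$ and L\'evy measure $\nu$, and
\begin{equation}\label{psi}
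\ln\eb Z(\theta_0+y)^s=y\int\frac{e^{su}-1-s(e^u-1)}{u(e^u-1)}\;m(du),
\end{equation}
the integrand being $s(s-1)/2$ at $u=0$. The total mass of $m$ only fixes the time scale: mass one means that Jeffreys' divergence (the sum of the two Kullback--Leibler divergences) between $\pb_\theta$ and $\pb_{\theta+y}$ equals $|y|$.

\bigskip\noindent\textbf{Model 1.} For the point mass $m=\delta_0$ we get the Brownian experiment, denoted by $\cE_0$. It is the limit for a discontinuous signal in white noise \cite[Chapter~7]{IKh}.

\bigskip\noindent\textbf{Model 2.} For $m=\delta_\rho$, $0<\rho\le1$, the logarithm of the likelihood ratio has jumps $\rho$ at rate $1/\bigl(\rho(e^\rho-1)\bigr)$ and drift $-1/\rho$. This is the process $X_\rho$ of Dachian~\cite{D}, with the same normalization. It arises from a jump of a density or of a Poisson intensity.

\bigskip\noindent\textbf{Model 3.} Suppose that the density of the marks of a Poisson process changes from $p_1$ to $p_2$, with $|\ln(p_1/p_2)|\le1$. Then $\nu$ is proportional to the law of $\ln(p_1/p_2)$ under $p_2$. Compound Poisson limits of this kind occur in threshold models, see~\cite{DN}.

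\bigskip

Dachian~\cite{D} proved that the likelihood ratio of Model~2 converges weakly to that of Model~1 as $\rho\to0$, together with the moments of the estimators. Dachian and Negri~\cite{DN} extended this to compound Poisson processes, and Dachian and Yang~\cite{DY} treated Poisson observations with a shrinking jump. General change-point experiments with independent increments are studied by Gushchin, Kordzakhia and Novikov~\cite{GKN}.

To quantify such approximations for all bounded losses at once, one uses the deficiency and Le Cam's distance. For $\cE=(\pb_\theta)$ and $\cE'=(\pb'_\theta)$ they are
$$
\delta(\cE,\cE')=\inf_T\sup_\theta\sup_A|T\pb_\theta(A)-\pb'_\theta(A)|,\qquad
\Delta(\cE,\cE')=\delta(\cE,\cE')\vee\delta(\cE',\cE),
$$
where $T$ runs over Markov kernels. Brown, Carter, Low and Zhang~\cite{BCLZ} bounded the distance between Poisson and Gaussian experiments for smooth intensities. Ray and Schmidt-Hieber~\cite{RSH} obtained matching upper and lower bounds over H\"older classes. These results do not cover the family $\cE_m$.

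We determine how far the Brownian approximation can be improved by choosing the law of the jumps. We give a lower bound for $\Delta(\cE_m,\cE_0)$ valid for every $m$, and show that it is the exact order when $m(\{0\})$ is bounded away from zero. Without this assumption our upper bound is larger by a logarithm. In the central limit theorem for smooth test functions, cancelling moments improves the rate by powers. Here the best possible gain over the Lyapunov ratio turns out to be an iterated logarithm.

The proofs use Lindeberg's interpolation and the Cameron--Martin formula. As in~\cite{RSH}, the lower bounds compare Bayes risks. The idea of a bounded test function assembled from many dyadic scales is familiar from Ajtai, Koml\'os and Tusn\'ady~\cite{AKT}. Section~\ref{MR} states the results and reduces them to five lemmas, which are proved in Section~\ref{PL}. Section~\ref{EX} contains the examples.

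\section{Main results}\label{MR}

For $j\ge0$ put $\lambda_j=2^{-j}$ and
$$
a_j=\int_{\lambda_{j+1}<|u|\le\lambda_j}|u|\,m(du),\qquad \kappa_j=\int_{|u|\le\lambda_j}u\,m(du).
$$
Since $m(du)$ is comparable to $u^2\nu(du)$, these numbers play the role of third moments of the jumps. Let $a^*_1\ge a^*_2\ge\dots$ be the decreasing rearrangement of $(a_j)$, and define
$$
S=\Bigl(\sum_j\kappa_j^2\Bigr)^{1/2},\quad N=\sum_{n\ge1}\frac{a_n^*}{\ln(n+1)},\quad Q=\Bigl(\sum_ja_j^2\Bigr)^{1/2},\quad L=\sum_ja_j.
$$
We call $L=\int|u|\,m(du)$ the Lyapunov ratio, and assume $m\ne\delta_0$. The letters $c$, $C$ denote positive constants. They are absolute, except that they may depend on $\beta$ when a bound $\beta$ on the Gaussian component is assumed.

\begin{theorem}\label{T1}
For every probability measure $m$ on $[-1,1]$,
$$
\Delta(\cE_m,\cE_0)\ge\delta(\cE_0,\cE_m)\ge c\,(S+N).
$$
\end{theorem}

\begin{theorem}\label{T2}
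{\rm(a)} If $m(\{0\})\ge\beta>0$, then
$$
\Delta(\cE_m,\cE_0)\le C\,(S+N)\qquad\text{and}\qquad\delta(\cE_m,\cE_0)\le C\,(S+Q).
$$
{\rm(b)} For every $m$ we have $\Delta(\cE_m,\cE_0)\le C\,(S+N)\ln\bigl(2+1/(S+N)\bigr)$.
\end{theorem}

\begin{corollary}\label{C}
For every $m$ we have $\Delta(\cE_m,\cE_0)\ge cL/\ln\ln(20/L)$. If $m(\{0\})\ge\beta$, then $\Delta(\cE_m,\cE_0)\le CL\sqrt{\ln(e/L)}$.
\end{corollary}

Indeed, let $J$ be the least integer with $\lambda_J\le L/2$. Then $\sum_{j<J}a_j\ge L/2$, so $N\ge L/\bigl(2\ln(J+1)\bigr)$. For the second bound, note that $N\le L/\ln2$ and $|\kappa_j|\le L\wedge\lambda_j$. Section~\ref{EX} shows that both orders are attained.

\medskip
We now prepare the proofs. Let $\kappa_*=\sup_j|\kappa_j|$. For $a_j>0$, let $n_j$ be the rank of $a_j$ in the rearrangement. We have $a_n^*\le N\ln(n+1)/n$ and $|\kappa_j-\kappa_{j+1}|\le a_j$, whence
\begin{equation}\label{seq}
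Q^2\le\sum_jn_j^{1/2}a_j^2\le CN^2,\qquad\kappa_*^2\le\sum_j|\kappa_j^2-\kappa_{j+1}^2|\le2SQ.
\end{equation}

A \emph{decision problem} consists of a prior $\pi$ and a finite set of gain functions $G(\theta)$. Either $\pi$ has finite support, or it is uniform on an interval and the gains are step functions. Put
$$
\pi(z)=\int z\,d\pi,\qquad\Phi(z)=\max_G\pi(Gz).
$$
We take $\theta_0$ at least two units to the left of the support of $\pi$, and compute expectations and norms under $\pb_{\theta_0}$. The Bayes gain is then $\eb\Phi(Z)$.

Le Cam's randomization criterion (\cite{LC}, \cite[Chapter~6]{Tor}) applies to dominated experiments on Polish spaces, such as ours. It says that $\delta(\cE,\cE')$ is the supremum of the Bayes gain in $\cE'$ minus the Bayes gain in $\cE$, over finitely supported priors and finite sets of gains with values in $[0,1]$. For gains in $[0,1]$, the functional $\Phi$ is convex, increasing and homogeneous, and
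\begin{equation}\label{sub}
0\le\Phi(z)+\Phi(z')-\Phi(z+z')\le\pi(z)\wedge\pi(z').
\end{equation}

Let $\cE^h$ denote the experiment $\cE$ reparametrized so that the exponent~\eqref{psi} is multiplied by $h$. A common reparametrization preserves deficiencies, and taking the product with a common experiment does not increase them. Put $m_\tau=(1-\tau)\delta_0+\tau m$, and let $V(\tau)$ be the Bayes gain in $\cE_{m_\tau}$. Since $\cE_{m_\tau}$ is equivalent to $\cE_m^\tau\otimes\cE_0^{1-\tau}$, every decision problem with gains in $[-2,2]$ satisfies
\begin{equation}\label{low}
V(\tau)-V(0)\le4\,\delta(\cE_0,\cE_{m_\tau})\le4\,\delta(\cE_0,\cE_m).
\end{equation}
Thus, for lower bounds, a Gaussian component is always available.

The main tool is a formula for $V'$. Let $k_{t,r}$ be the ramp which is $0$ to the left of $t-r^2/2$, is $1$ to the right of $t+r^2/2$, and is linear in between. Let $k_{t,0}=\one_{(t,\infty)}$. With $\sigma^2=m_\tau(\{0\})$, put
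$$
\eta_{t,r}=\frac{W(t+r^2/2)-W(t-r^2/2)}r,\qquad\chi(x)=2x\one_{\{|x|<1/2\}},
$$
$$
U_j(\theta)=\int_{\lambda_{j+1}}^{\lambda_j}\frac{dr}r\int\chi\Bigl(\frac{\theta-t}{r^2}\Bigr)\,\frac{\eta_{t,r}^2-1}{2\sigma^2r^2}\,dt.
$$
From now on $G$ denotes the gain function which realizes $\Phi(Z)$.

\begin{lemma}\label{L1}
Suppose that the gains lie in $[-2,2]$ and that $m_\tau(\{0\})\ge\beta$ on $[0,\tau_0]$. Choose $q_j\ge4$ with $\sum a_j^2e^{q_j/\beta}<\infty$, and put $s_j^2=\lambda_j^2/q_j$. Then $V$ is absolutely continuous on $[0,\tau_0]$, and
\begin{equation}\label{main}
V'(\tau)=\int\eb\bigl[\Phi(Z)R_t\bigr]dt+\eb\,\pi\Bigl(GZ\Bigl(\sum_j\kappa_jU_j+\widetilde U\Bigr)\Bigr)+\sum_jH_j,
\end{equation}
where $t$ ranges over the points within $1/2$ of the convex hull of the support of~$\pi$. The terms have the following properties.

{\rm(i)} $R_t$ is a function of $\eta_{t,1}$, with $\|R_t\|_2\le C(\kappa_*+Q)$ and
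$$\eb R_t=\eb\bigl[R_t\,Z(t+1/2)/Z(t-1/2)\bigr]=0.$$

{\rm(ii)} $\widetilde U(\theta)$ is a function of the increments of $W$ on $[\theta-1,\theta+1]$, and for every real sequence $(x_j)$,
$$
\Bigl\|\sum_jx_jU_j(\theta)\Bigr\|_2^2\le C\sum_jx_j^2,\qquad
\|\widetilde U(\theta)\|_2^2\le C\Bigl(\kappa_*^2+\sum_ja_j^2e^{q_j/\beta}\Bigr).
$$

{\rm(iii)} $|H_j|\le Ca_j/q_j$, and
$$
H_j=\int_{\lambda_{j+1}<|u|\le\lambda_j}\nu(du)\int_\RR\eb\bigl[\Phi(Ze^{uk_{t,0}})-\Phi(Ze^{uk_{t,s_j}})\bigr]dt,
$$
where $\nu$ is the L\'evy measure associated with $m$.
\end{lemma}

The next two lemmas deal with the unbounded parameter set. Let $Z^-$, $Z^0$ and $Z^+$ be the products of $Z$ with the indicators of $(-\infty,t-1/2]$, $(t-1/2,t+1/2]$ and $(t+1/2,\infty)$. Put $\Omega_t=\pi(Z^0)+\pi(Z^-)\wedge\pi(Z^+)$.

\begin{lemma}\label{L2}
For any $m$, any finitely supported $\pi$, and any random variables $R_t$ depending only on the increments of the observations on $(t-1/2,t+1/2]$,
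$$\int\eb\bigl[\Omega_t|R_t|\bigr]dt\le C\sup_t\|R_t\|_2.$$
\end{lemma}

\begin{lemma}\label{L3}
For any $m$, $m'$ and $0<h\le1$ we have $\Delta(\cE_m,\cE_m\otimes\cE_{m'}^h)\le Ch^{1/4}$.
\end{lemma}

Let us deduce Theorem~\ref{T2}. In case (a), take a finitely supported prior and gains in $[0,1]$. By homogeneity, independence of the increments and (i), both $\Phi(Z^-)$ and $\Phi(Z^+)$ are orthogonal to $R_t$. By~\eqref{sub}, we have $|\Phi(Z)-\Phi(Z^-)-\Phi(Z^+)|\le\Omega_t$. So Lemma~\ref{L2} bounds the first term of~\eqref{main} by $C(S+Q)$.

In the second term, $Z(\theta-1)$ has mean one and is independent of $Z(\theta)/Z(\theta-1)$, $U_j(\theta)$ and $\widetilde U(\theta)$. The Cauchy--Schwarz inequality and (ii) therefore give
$$
\Bigl|V'(\tau)-\sum_jH_j\Bigr|\le CS+C\Bigl(\sum_ja_j^2e^{q_j/\beta}\Bigr)^{1/2}.
$$
With $q_j=4+(\beta/2)\ln n_j$, we get $|V'|\le C(S+N)$ from~\eqref{seq} and (iii). This is the first assertion.

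For the second, take $q_j=4$. It suffices to check that $H_j\ge0$. The ramp $k_{t,s}$ is the average of the steps $k_{t',0}$ over $|t'-t|\le s^2/2$. Since $\exp$ and $\Phi$ are convex and increasing, $\eb\Phi(Ze^{uk_{t,s}})$ is at most the corresponding average of $\eb\Phi(Ze^{uk_{t',0}})$. The latter function of $t'$ is constant near $-\infty$ and near $+\infty$, so its difference with a symmetric moving average has integral zero. Hence $H_j\ge0$ and $V(0)-V(1)\le C(S+Q)$.

For (b), let $\cE_{(k)}=\cE_m^{1-2^{-k}}\otimes\cE_0^{2^{-k}}$, so that $\cE_{(0)}=\cE_0$. One passes from $\cE_{(k)}$ to $\cE_{(k+1)}$ by replacing the second factor with $\cE_{m_{1/2}}^{2^{-k}}$. By (a), each step costs at most $C(S+N)$. By Lemma~\ref{L3}, for $k\ge1$ both $\cE_{(k)}$ and $\cE_m$ are within $C2^{-k/4}$ of $\cE_m^{1-2^{-k}}$. So $\Delta(\cE_m,\cE_0)\le Ck(S+N)+C2^{-k/4}$, and it remains to optimize over $k$.

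\medskip
The lower bound rests on two decision problems. The first detects individual jumps, and the second detects their asymmetry.

\begin{lemma}\label{L4}
There is an absolute $K_0$ such that, for all $K\ge K_0$,
$$\delta(\cE_0,\cE_m)\ge e^{-8K}\bigl(cN/K-Ce^{-K}(S+N)\bigr).$$
\end{lemma}

\begin{lemma}\label{L5}
We have $\delta(\cE_0,\cE_m)\ge c_1S-C_1N$ with absolute $c_1,C_1>0$.
\end{lemma}

If $c_1S\ge2C_1N$, Theorem~\ref{T1} follows from Lemma~\ref{L5}. Otherwise $S\le2C_1N/c_1$, and it follows from Lemma~\ref{L4} with a sufficiently large absolute~$K$.

\section{Proofs of the lemmas}\label{PL}

We often use that, by~\eqref{psi}, the ratio $Z(t+y)/Z(t)$ has bounded fourth moment and variance at most $Cy$ for $0\le y\le1$, uniformly in $m$.

\bigskip
We begin with Lemma~\ref{L1}. For a function $f(v)$ on $[-1,1]$, put
$$
\cA_uf=\frac{f(u)-f(0)-(e^u-1)f'(0)}{u(e^u-1)},\qquad\cA_0f=\frac{f''(0)-f'(0)}2,
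$$
and $\cA f=\int(\cA_u-\cA_0)f\,m(du)$. The generator of $\ln Z$ at the origin is $\int\cA_u\,m_\tau(du)$, so $\cA$ is its derivative in $\tau$. It annihilates $1$ and $e^v$. With $[f]_k=\max_{1\le i\le k}\sup|f^{(i)}|$, Taylor's formula gives
\begin{equation}\label{tay}
|\cA_uf|\le C[f]_2,\qquad(\cA_u-\cA_0)f=u\Bigl(\frac{f'''}6-\frac{f''}4+\frac{f'}{12}\Bigr)(0)+O\bigl(u^2[f]_4\bigr).
\end{equation}

The value $\Phi(z)$ depends only on the masses $p_i$ given by $z\,d\pi$ to finitely many atoms or intervals. Multiply the $p_i$ by $e^{\eps\gamma_i}$, with independent standard normal $\gamma_i$, and average. This gives a homogeneous functional whose derivatives in the $\ln p_i$ are $O_\eps(\sum p_i)$. We derive~\eqref{main} for this functional, with $G$ standing for its gradient, and then let $\eps\to0$. For $z=Z$, the Gaussian component gives the vector $(p_i)$ a density. So the optimal gain function is almost surely unique, and the gradient converges to it boundedly.

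Let $f_{t,r}(v)=\eb\Phi(Ze^{vk_{t,r}})$. Then
\begin{equation}\label{kol}
V'(\tau)=\int\cA f_{t,0}\,dt.
\end{equation}
For a finitely supported prior, this is Kolmogorov's equation for the independent increments between the atoms. The uniform prior follows by Riemann sums. Outside the stated range of $t$, the function $f_{t,0}$ is a multiple of $1$ or of $e^v$ and contributes nothing.

Put $D_{t,r}(v)=\exp\bigl(v\eta_{t,r}/(\sigma r)-v^2/(2\sigma^2r^2)\bigr)$ and $\chi_{t,r}(\theta)=\chi\bigl((\theta-t)/r^2\bigr)$. Note that $-r\partial_rk_{t,r}=\chi_{t,r}$. The Cameron--Martin formula gives
\begin{equation}\label{cm}
f_{t,1}(v)=\eb\bigl[\Phi(Z)D_{t,1}(v)\bigr],\qquad
-r\partial_rf_{t,r}(v)=\eb\bigl[vD_{t,r}(v)\,\pi(GZ\chi_{t,r})\bigr].
\end{equation}
We insert $f_{t,0}=f_{t,1}-\int_0^1\partial_rf_{t,r}\,dr$ into~\eqref{kol}. The term $f_{t,1}$ yields $R_t=\cA D_{t,1}$. Its norm is bounded by~\eqref{tay}, and the two expectations in (i) are $\cA1=0$ and $\cA e^v=0$.

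For the other term we compute
\begin{equation}\label{br}
\cA\bigl[vD_{t,r}(v)\bigr]=\int_{u\ne0}\Bigl(\frac{D_{t,r}(u)-1}{e^u-1}-\frac{\eta_{t,r}}{\sigma r}\Bigr)m(du)+\text{const}.
\end{equation}
Constants may be discarded, since $\int\chi_{t,r}(\theta)\,dt=0$. The integrand in~\eqref{br}, multiplied by $Z(\theta)$, has $L^1$ norm at most $C/r$, while $\int|\chi_{t,r}(\theta)|\,dt\le r^2$. Thus all the integrals converge absolutely, which justifies Fubini's theorem and the passage $\eps\to0$.

Let $\lambda_{j+1}<|u|\le\lambda_j$, so that $s_j<|u|$. By~\eqref{cm}, the first fraction in~\eqref{br}, restricted to these $u$ and to $r<s_j$, contributes exactly $H_j$. The integral over $t$ in (iii) is at most $C|u|s_j^2$ in modulus, whence $|H_j|\le Ca_j/q_j$.

Write what remains of~\eqref{br} as $r^{-2}P_r(\eta_{t,r})$. It contributes $\eb\,\pi(GZU)$, where
$$
U(\theta)=\int_0^1\frac{dr}r\int\chi(x)\,P_r(\eta_{\theta-r^2x,r})\,dx.
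$$
Gebelein's inequality~\cite{Geb} says that the correlation between functions of two jointly Gaussian variables is, in modulus, at most that of the variables. The correlation between $\eta_{t,r}$ and $\eta_{t',r'}$ is at most $(r\wedge r')/(r\vee r')$. Since $\int\chi=0$, we may center $P_r$. Hence, for any family $(P_r)$,
\begin{equation}\label{geb}
\eb U(\theta)^2\le\iint\frac{r\wedge r'}{r\vee r'}\,\|P_r\|_2\|P_{r'}\|_2\,\frac{dr\,dr'}{rr'}\le2\int_0^1\|P_r\|_2^2\,\frac{dr}r.
\end{equation}

For $|u|\le r$, the integrand in~\eqref{br} multiplied by $r^2$ equals
$$
u\,\frac{\eta_{t,r}^2-1}{2\sigma^2}-\frac{ur\eta_{t,r}}{2\sigma}+O_{L^2}(u^2/r).
$$
For $|u|>r$ with $\lambda_{i+1}<|u|\le\lambda_i$, its remaining part multiplied by $r^2$ has norm at most $Cre^{q_i/(2\beta)}$, because $\|D_{t,r}(u)\|_2\le e^{q_i/(2\beta)}$ when $r\ge s_i$. So for $\lambda_{j+1}<r\le\lambda_j$,
$$
\Bigl\|P_r(\eta)-\kappa_j\frac{\eta^2-1}{2\sigma^2}\Bigr\|_2\le C\lambda_j\kappa_*+C\sum_i2^{-|i-j|}a_ie^{q_i/(2\beta)}.
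$$
The subtracted term produces $\sum\kappa_jU_j$, and the difference defines $\widetilde U$. Now (ii) follows from~\eqref{geb} and Young's convolution inequality. This completes the proof of Lemma~\ref{L1}.

\bigskip
Next comes Lemma~\ref{L2}. We have $\eb\bigl[\pi(Z^0)|R_t|\bigr]\le C\|R_t\|_2\,\pi\bigl((t-1/2,t+1/2]\bigr)$, which integrates as required. For the minimum, we use the following consequence of~\eqref{psi}, computed for $m=\delta_\rho$ in~\cite{D}:
$$
\eb\sqrt{Z(t+y)/Z(t)}=\exp\Bigl(-y\int\frac{\tanh(u/4)}{2u}\,m(du)\Bigr)\le e^{-y/9}.
$$
For $i,j\ge0$, let $I_i^-=(t-i-3/2,\,t-i-1/2]$ and $I_j^+=(t+j+1/2,\,t+j+3/2]$. Then
$$\pi(Z^-)\wedge\pi(Z^+)\le\sum_{i,j}\bigl(\pi(Z\one_{I_i^-})\,\pi(Z\one_{I_j^+})\bigr)^{1/2}.$$
Factor each term into independent increments, and apply the Cauchy--Schwarz inequality on $I_i^-$, on $I_j^+$ and on $(t-1/2,t+1/2]$. The expectation of the $(i,j)$ term times $|R_t|$ is then at most
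$$\bigl(\pi(I_i^-)\,\pi(I_j^+)\bigr)^{1/2}e^{-(i+j)/9}\,\|R_t\|_2.$$
The first factor has integral at most one in $t$. Summing over $i$ and $j$ gives Lemma~\ref{L2}.

\bigskip
In Lemma~\ref{L3}, one deficiency is zero. For the other, take a finitely supported prior and gains in $[0,1]$, and let $Z'$ be the likelihood ratio of $\cE_{m'}^h$. Cut the line into intervals $I$ of length $h^{-1/2}$ by a uniformly shifted grid, and take $\theta_0$ far to the left. On each $I$, the ratio of $Z'$ to its value at the left endpoint is within $Ch^{1/4}$ of one in $L^1$. Subadditivity and homogeneity give
$$\eb\Phi(ZZ')\le\sum_I\eb\Phi(Z\one_I)+Ch^{1/4}.$$
Iterating~\eqref{sub}, we get $\sum_I\Phi(Z\one_I)\le\Phi(Z)+\sum_t\Omega_t$, where $t$ runs over the grid. After averaging over the shift, the last sum has mean $h^{1/2}\int\eb\Omega_t\,dt\le Ch^{1/2}$ by Lemma~\ref{L2}. Lemma~\ref{L3} follows.

\bigskip
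We turn to Lemma~\ref{L4}. Put $b=1/200$, and let $M$ be a large absolute constant, fixed below. For $K\ge4$ and $\tau\le e^{-8K}$, we apply Lemma~\ref{L1} with $\beta=1/2$ and
$$q_j=K+\tfrac14\min_{i:\,a_i>0}\bigl(|i-j|+\ln n_i\bigr).$$
These numbers satisfy
\begin{equation}\label{q}
\frac{q_j}{q_i}\le1+|i-j|,\qquad\sum_je^{-8q_j}\le Ce^{-8K},\qquad q_j\le K+\tfrac14\ln n_j.
\end{equation}
Let $\ell_j$ be the largest power of $2$ not exceeding $s_j^2/M$. These lengths decrease strictly. We say that the dyadic subintervals of $[0,1]$ of length $\ell_j$ have level~$j$, and we use the levels $j\le J$ only. Let $h_I$ be the Haar function equal to $-1$ on the left half of $I$ and to $1$ on its right half.

The prior is uniform on $[0,1]$. A decision is a family, possibly empty, of \emph{disjoint} intervals $I$ of levels $j(I)\le J$, each with a sign. Its gain function is
$$\sum_I\bigl(\pm h_I-b\lambda_{j(I)}\one_I\bigr).$$
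Writing $\osc_I$ for the oscillation on $I$, we have for positive $z$
\begin{equation}\label{osc}
|\pi(zh_I)|\le\osc_I(\ln z)\,\pi(z\one_I).
\end{equation}
So a family optimal for $z$ contains only intervals with $\osc_I\ln z\ge b\lambda_{j(I)}$.

Call $I$ \emph{bad} if $\osc_I\ln Z>b\lambda_{j(I)}/2$, and let $\cB$ be the union of the bad intervals. We claim that
\begin{equation}\label{bad}
\pb(\theta\in\cB)\le Ce^{-8K}\qquad\text{for every }\theta.
\end{equation}
On an interval of level $j$, the drift of $\ln Z$ contributes $O(\ell_j)$, which is less than $b\lambda_j/4$ for large $M$. Split the martingale part into three pieces, and bound the probability that the supremum of the modulus of each exceeds $b\lambda_j/24$.
\begin{itemize}
\item For the Gaussian part together with the compensated jumps $|u|\le\lambda_j/(Mq_j)$, Bernstein's maximal inequality gives $2e^{-cMq_j}$. This is at most $2e^{-8q_j}$ for large $M$.
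\item For the compensated jumps $\lambda_j/(Mq_j)<|u|\le\lambda_j$, we have $\ell_j/\lambda_j^2\le|u|/\lambda_j$. So Kolmogorov's inequality gives $C\tau\int_{|u|\le\lambda_j}(|u|/\lambda_j)\,m(du)$.
\item For the compensated jumps $|u|>\lambda_j$, Markov's inequality applied to the total variation gives $C\tau\int_{|u|>\lambda_j}(\lambda_j/|u|)\,m(du)$.
\end{itemize}
The sum over $j$ is at most $C(e^{-8K}+\tau)$, which proves~\eqref{bad}.

The optimal $G$ vanishes outside $\cB$. By H\"older's inequality,
$$\|\Phi(Z)\|_2\le\|GZ\|_{L^2(\pb\otimes\pi)}\le Ce^{-2K},\qquad\eb\,\pi(Z\one_\cB)\le Ce^{-4K}.$$
By~\eqref{seq} and~\eqref{q}, we have $\sum a_j^2e^{2q_j}\le Ce^{2K}N^2$. Hence Lemma~\ref{L1} gives
\begin{equation}\label{red}
V'(\tau)\ge\sum_jH_j-Ce^{-K}(S+N).
\end{equation}

It remains to show that a sharp jump is more profitable than a ramp. Fix $j\le J$ and $\lambda_{j+1}<|u|\le\lambda_j$. Put $z_0=Ze^{uk_{t,0}}$ and $z_1=Ze^{uk_{t,s_j}}$. By~\eqref{q}, the oscillation of $uk_{t,s_j}$ on an interval of level $i$ is at most
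$$
\lambda_j\min\bigl(1,\ell_i/s_j^2\bigr)\le\lambda_i\min\Bigl(2^{i-j},\ \frac{2^{j-i}(1+|i-j|)}M\Bigr)\le\frac{b\lambda_i}2,
$$
for all $i$ and $j$, provided $M$ is large. We now fix $M$. It follows that a gain function $G_1$ optimal for $z_1$ uses only bad intervals.

Let $I$ be the interval of level $j$ containing $t$. Suppose that $t$ is in the middle half of $I$ and that $I\not\subset\cB$. Then $I$ is not bad, and every interval of $G_1$ which meets $I$ lies inside $I$. Delete these intervals and insert $I$ with the sign of $u$. By~\eqref{osc}, the deleted intervals contributed at most $eb\lambda_j\pi(Z\one_I)$ to $\pi(G_1z_1)$. On $I$, the relative deviation of $Z$ from its average is at most $b\lambda_j$. So for $z_0$ the inserted interval contributes at least
$$\bigl(|e^u-1|/4-2eb\lambda_j\bigr)\,\pi(Z\one_I).$$
The net gain is at least $\lambda_j\pi(Z\one_I)/30$, because $(1-e^{-1})/8-3eb>1/30$.

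In all other cases keep $G_1$. In either case, replacing $z_1$ by $z_0$ on the retained intervals costs at most $2\pi(|z_0-z_1|\one_\cB)$, and $|z_0-z_1|\le e\lambda_jZ\one_{\{|\theta-t|\le s_j^2/2\}}$. Integrating over $t$, we obtain
$$
\int\eb\bigl[\Phi(z_0)-\Phi(z_1)\bigr]dt\ge\frac{\lambda_j\ell_j}{60}\bigl(1-Ce^{-4K}\bigr)-C\lambda_js_j^2e^{-4K}.
$$
Since $\ell_j\ge s_j^2/(2M)$, this is at least $c\lambda_j^3/q_j$ for $K\ge K_0$. Thus $H_j\ge ca_j/q_j$ for $j\le J$. Also $\sum_{j>J}|H_j|\le C2^{-J}$, and $\sum a_j/q_j\ge cN/K$ by~\eqref{q}. Integrate~\eqref{red} over $\tau\le e^{-8K}$, use~\eqref{low}, and let $J\to\infty$. This proves Lemma~\ref{L4}.

\bigskip
Finally we prove Lemma~\ref{L5}, assuming $S>0$. Let $\eps$ be a small absolute constant. Fix $j_*=j_*(\eps)$ with $\lambda_*:=\lambda_{j_*}\le\eps^4$, and let $\tau\le\eps^8$. Choose $J\ge j_*$ with $\sum_{j>J}\kappa_j^2\le S^2/2$. Put $w_j=\eps\kappa_j/S$ for $j_*\le j\le J$, and $w_j=0$ otherwise. Then $\sum w_j^2\le\eps^2$.

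This time the prior is uniform on $[0,\lambda_*^2]$. The intervals of level $j$ are its dyadic subintervals of length $\lambda_j^2$, and levels with $w_j=0$ are not used. A decision is a family $\cF$ of such intervals, not necessarily disjoint, for which
$$g=\sum_{I\in\cF}w_{j(I)}h_I\qquad\text{satisfies}\qquad|g|\le1.$$
Its gain function is $g-\sum_{I\in\cF}|w_{j(I)}|\lambda_{j(I)}\one_I$. From now on $\cF$, $g$ and $G$ refer to the optimal decision.

Apply Lemma~\ref{L1} with $\beta=1/2$ and $q_j=4+\frac14\ln n_j$. With $U^*=\sum_{j\ge j_*}\kappa_jU_j$, it gives
\begin{equation}\label{sk}
V'(\tau)\ge\eb\,\pi(GZU^*)-C_\eps(\kappa_*+N).
\end{equation}
By independence, we may replace $Z$ here by $Z/Z(-\lambda_*^2)$, which is within $C\lambda_*$ of one in $L^2$. Also $|G-g|\le2\lambda_*$. So the first term is $\eb\,\pi(gU^*)+O(\lambda_*S)$.

We compare $g$ with the explicit function
$$
g^*=\sum_Iw_{j(I)}h_I\one_{\{Y_I>0\}},\qquad Y_I=\operatorname{sign}(w_{j(I)})\,\xi_I-1,\qquad\xi_I=\frac\sigma{|I|^{3/2}}\int Wh_I\,d\theta.
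$$
The variable $\xi_I$ is centered Gaussian with variance $\sigma^2/12$. We claim that
\begin{equation}\label{gg}
\eb\,\pi\bigl((g-g^*)^2\bigr)\le C\eps^4.
\end{equation}

For $I$ of level $j$ with left endpoint $t_I$, put
$$\gamma_I=w_j\int Zh_I\,d\theta-|w_j|\lambda_j\int_IZ\,d\theta,\qquad d_I=|w_j|\lambda_j|I|\,Z(t_I).$$
The family $\cF$ maximizes $\sum_{I\in\cF}\gamma_I$ under the constraint. The stochastic differential equation for $Z$ gives, for $\theta\in I$,
$$Z(\theta)/Z(t_I)=1+\sigma\bigl(W(\theta)-W(t_I)\bigr)+O_{L^2}\bigl(\lambda_j^2+\lambda_j\sqrt\tau\bigr).$$
Therefore $\eb|\gamma_I/d_I-Y_I|\le C\eps^4$. Let $k=\lfloor1/(4\eps^2)\rfloor$, and let $T_I$ be the sum of the positive parts $\gamma_{I'}^+$ over the intervals $I'\subset I$ of level at least $j+k$. The same expansion gives
$$\eb(T_I/d_I)\le C\sum_{i\ge k}2^{-i}|w_{j+i}|/|w_j|.$$

Let $g_I$ be the value on $I$ of the sum of the terms of $g$ of level less than $j$. Suppose that $|g_I|\le1/2$. Replace the members of $\cF$ contained in $I$ by all the $I'\subseteq I$ of levels $j,\dots,j+k-1$ with $\gamma_{I'}>0$. The new family is admissible, since $\sum_{i<k}|w_{j+i}|\le\eps\sqrt k\le1/2$. By optimality of $\cF$,
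$$\one_{\{I\in\cF\}}\ne\one_{\{\gamma_I>0\}}\qquad\text{implies}\qquad|\gamma_I|\le T_I.$$
Consequently, $\one_{\{I\in\cF\}}\ne\one_{\{Y_I>0\}}$ requires one of the four events
$$|g_I|>1/2,\qquad|Y_I|\le2\eps^2,\qquad|\gamma_I/d_I-Y_I|>\eps^2,\qquad T_I/d_I>\eps^2.$$
By orthogonality of the Haar functions, the intervals of a given level with $|g_I|>1/2$ have total prior mass at most $4\eps^2$. The second and third events have probability $O(\eps^2)$. For the fourth we use Markov's inequality. By orthogonality again,
$$
\eb\,\pi\bigl((g-g^*)^2\bigr)\le C\eps^2\sum_jw_j^2+C\eps^{-2}\sum_{i\ge k}2^{-i}\sum_j|w_jw_{j+i}|\le C\eps^4+C2^{-k},
$$
which is~\eqref{gg}. Since $\|U^*(\theta)\|_2\le CS$, the first term in~\eqref{sk} equals $\eb\,\pi(g^*U^*)+O(\eps^2S)$.

The remaining expectation is Gaussian. Put $\Psi_r(t)=\int h_Ik_{t,r}\,d\theta$. This is the average of the hat function $\operatorname{dist}(\cdot,I^c)$ over $[t-r^2/2,t+r^2/2]$, and
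$$\int h_I\chi_{t,r}\,d\theta=-r\partial_r\Psi_r(t),\qquad\operatorname{Cov}(\xi_I,\eta_{t,r})=\sigma r\Psi_r(t)\,|I|^{-3/2}.$$
Gaussian regression gives, for either sign,
$$\eb\bigl[\one_{\{\pm\xi_I>1\}}(\eta_{t,r}^2-1)\bigr]=c_\sigma\operatorname{Cov}(\xi_I,\eta_{t,r})^2.$$
Here $c_\sigma=v^{-2}\,\eb\bigl[\one_{\{\xi_I>1\}}(\xi_I^2-v)\bigr]$ with $v=\sigma^2/12$, so $c_\sigma$ lies between two positive absolute constants. Thus, for $I$ of level $j$,
$$
\eb\Bigl[\one_{\{Y_I>0\}}\int h_IU_i\,d\theta\Bigr]=-\frac{c_\sigma}{6|I|^3}\int_{\lambda_{i+1}}^{\lambda_i}\partial_r\Bigl(\int\Psi_r^3\,dt\Bigr)dr=\frac{c_\sigma}6\,|I|\,\omega_{i-j},
$$
where we have written $\int\Psi_r^3\,dt=|I|^4F(r/\lambda_j)$ and $\omega_d=F(2^{-d-1})-F(2^{-d})$. The description of $\Psi_r$ shows that $F(s)=1/32+O(s^2)$ as $s\to0$, and $F(s)=O(s^{-4})$ as $s\to\infty$. So $\sum_d\omega_d=1/32$ and $\sum_d|d\,\omega_d|<\infty$.

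The increments of the sequence $\kappa_j\one_{\{j\ge j_*\}}$ have $\ell^2$ norm at most $Q+\kappa_*$. Hence
\begin{align*}
\eb\,\pi(g^*U^*)=\frac{c_\sigma}6\sum_jw_j\sum_{i\ge j_*}\omega_{i-j}\kappa_i
&\ge\frac{c_\sigma}{192}\sum_jw_j\kappa_j-C(Q+\kappa_*)\\
&\ge c\,\eps S-C_\eps(Q+\kappa_*).
\end{align*}
Altogether, $V'(\tau)\ge(c\eps-C\eps^2)S-C_\eps(\kappa_*+N)$. Fix $\eps$ so that the first coefficient is positive. By~\eqref{seq} we have $\kappa_*\le C\sqrt{SN}$, so $V'(\tau)\ge cS-CN$ for $\tau\le\eps^8$. Lemma~\ref{L5} now follows from~\eqref{low}.

\section{Examples}\label{EX}

\noindent\textbf{Example 1 (one scale of jumps).} Let $0<\rho\le1$. For Model~2 we have $N\asymp\rho$ and $S\asymp\rho\sqrt{\ln(e/\rho)}$. So the convergence established in~\cite{D}, measured by Le Cam's distance, is not faster than $\rho\sqrt{\ln(e/\rho)}$. For $m=(\delta_0+\delta_\rho)/2$ this is the exact order, and the upper bound of Corollary~\ref{C} is attained. For $m=\delta_0/2+(\delta_\rho+\delta_{-\rho})/4$ the exact order is $\rho$.

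Further cancellation cannot help. If $m$ gives mass at least $1/2$ to the set $\rho/2\le|u|\le\rho$, then $N\ge c\rho$, whatever the moments of the jumps.

\bigskip\noindent\textbf{Example 2 (many scales of jumps).} Let $n\ge2$ and $\eps=2^{-n-1}$. Give mass $2^{j-1}\eps$ to each of the points $\pm2^{-j}$, $0\le j<n$. Put the remaining mass, which exceeds $1/2$, at the origin. Then $a_j=\eps$ for $j<n$, so
$$S=0,\qquad L=n\eps,\qquad Q=\sqrt n\,\eps,\qquad N\asymp n\eps/\ln n.$$
As $n\to\infty$, Theorems~\ref{T1} and~\ref{T2} give
$$
\delta(\cE_0,\cE_m)\asymp\Delta(\cE_m,\cE_0)\asymp\eps\,\frac{\ln(1/\eps)}{\ln\ln(1/\eps)}\asymp\frac L{\ln\ln(1/L)},
$$
while
$$\delta(\cE_m,\cE_0)\le C\eps\sqrt{\ln(1/\eps)}.$$
The lower bound of Corollary~\ref{C} is therefore attained. Moreover, the model with jumps imitates the Brownian model better, in order of magnitude, than the Brownian model imitates it.

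No comparison of two parameter values reveals this distance: \emph{the restrictions of $\cE_m$ and $\cE_0$ to any two points are within $C\eps$ of each other}. To see this, take the points $0$ and $y>0$, with $\theta_0=0$ and gains in $[0,1]$. Regard $\Phi$ as a function of two variables. As in~\eqref{kol}, $V'(\tau)=y\,\cA f$ with $f(v)=\eb\Phi\bigl(1,Z(y)e^v\bigr)$. By~\eqref{tay} and the symmetry of $m$,
$$|\cA f|\le C\int\min\bigl(u^2[f]_4,\,[f]_2\bigr)\,m(du).$$

If $y=r^2\le1$, then $f'$ is bounded, and each further derivative, taken on the Gaussian density, costs a factor $C/r$. So
$$|V'(\tau)|\le C\int\min(u^2/r,\,r)\,m(du)\le C\sup_ja_j=C\eps.$$
If $y>1$, subtract $\Phi(1,0)+e^v\Phi(0,1)$ from $f$, which does not change $\cA f$. By~\eqref{sub}, what remains is the expectation of a function bounded by $\sqrt{Z(y)e^v}$. Differentiating the Gaussian density of the first unit of time gives $[f]_4\le Ce^{-y/9}$. Since $\int u^2m(du)\le2\eps$, we again have $|V'(\tau)|\le C\eps$.

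In~\cite{D}, independence of the increments reduces the convergence of the finite-dimensional distributions to that of the one-dimensional ones. For rates in Le Cam's distance, this example shows that the corresponding reduction to two-point experiments can lose a factor $\ln(1/\eps)/\ln\ln(1/\eps)$.

\end{document}
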